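# The dimension of well-solved linear cases of the three-index partial assignment problem

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

A linear case of the three-index partial assignment problem is a linear space of $m\times n\times p$ weight arrays, $2\le m\le n\le p$, that contains all arrays $u_i+v_j+w_k$. The weighted common partial transversal problem lies in such a case, of dimension $\Lambda=(m+n-1)p$. It is shown that no linear case of larger dimension is solved by the linear programming relaxation, and that up to symmetry no other case of dimension $\Lambda$ is.

Every linear case of dimension $t\Lambda$ contains the stable set problem for all graphs of maximum degree 3 on $\Omega(t)$ vertices. For each $t\le m$, some case of dimension at least $t\Lambda/2$ is solvable in time $2^{O(t)}$ times a polynomial.

For $n\times n\times n$ arrays and cases with bases computable in polynomial time, dimension $n^{2+\varepsilon}$ therefore implies NP-hardness. Dimension $n^2\log n$ is compatible with a polynomial algorithm, and under the exponential time hypothesis no higher order of growth is.

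## 1. Introduction

$I$, $J$ and $K$ are disjoint sets of sizes $2\le m\le n\le p$. They are called *directions* and their members *indices*. A *cell* is a triple $(i,j,k)\in I\times J\times K$. The cells containing one given index form a *slice*, and those containing two given indices form a *line*. A *partial assignment* is a set of cells no two of which share an index.

For a real array $c=(c_{ijk})$, let $\nu(c)$ be the maximum weight of a partial assignment. The *relaxation* of this problem is

$$\text{maximize }\sum c_{ijk}x_{ijk}\quad\text{subject to } x\ge0,\text{ with sum at most 1 on each slice.}\tag{1}$$

As an example, let $I$, $J$ and $K$ consist of work parties, machines and jobs. Party $i$ can do the jobs in a set $A_i$, machine $j$ those in a set $B_j$, and job $k$ has weight $c_k$. With $M$ large, put

$$c_{ijk}=c_k-M\,[k\notin A_i]-M\,[k\notin B_j].$$

Then $\nu(c)$ is the maximum weight of a common partial transversal of the two families. Lageweg [16] solved this problem by a primal-dual method on a program of the form (1). For general arrays the problem is NP-hard (Karp [14]).

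The arrays of the example lie in the *chain space*

$$C_K=\{c:\ c_{ijk}=a_{ik}+b_{jk}\},\qquad \dim C_K=\Lambda=(m+n-1)p.$$

The chain spaces $C_I$ and $C_J$ are defined in the same way, with $i$ or $j$ as the repeated index. A *linear case* is any linear space $L$ of arrays that contains the *sum arrays* $u_i+v_j+w_k$. Thus a price may be put on each single party, machine and job. The case is *exact* if (1) has optimum $\nu(c)$ for every $c\in L$.

This paper asks how many free parameters a well-solved linear case can have. The answer has three parts.

1. An exact case has dimension at most $\Lambda$, and only chain spaces attain the bound (theorem 1).
2. Every case of dimension at least $\gamma t\Lambda$, with $\gamma$ an absolute constant, contains the stable set problem of every graph with $t$ vertices and maximum degree 3 (theorem 2).
3. For $t\le m$, some case of dimension at least $t\Lambda/2$ is solvable in time $2^{O(t)}$ times a polynomial (theorem 4).

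Theorem 5 draws the consequences for running times and for the size of arbitrary linear programming formulations.

Earlier work treats particular classes of arrays, mostly for complete assignments. Chain spaces are solved by network flows [8]; see also Stuart [19]. The arrays $a_{ik}+b_{jk}+d_{ij}$ give an NP-hard problem (Crama and Spieksma [6]). Product arrays were studied by Burkard, Rudolf and Woeginger [4]. Ćustić and Klinz [7] determined the arrays for which all complete assignments have equal weight. Monge arrays [3] form an easy cone of full dimension for the complete problem, so dimension says nothing about classes that are not linear.

Closest in spirit to theorem 2 are the results for constraint problems by which large treewidth alone forces hardness [5][17]. There the support of the data is prescribed and the entries on it are free. Here the entries may be tied together by arbitrary linear equations. We know of no earlier bound of this kind for the assignment problem.

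Section 2 treats exact cases. Section 3 describes the construction of a hard array in a given space, and section 4 proves it correct. Section 5 adapts it to complete assignments and to more indices. Section 6 contains the algorithm and the computational consequences.

## 2. Cases solved by the relaxation

A chain space is exact. For $C_K$, form a network with paths

$$\text{source}\to i\to k\to k'\to j\to\text{sink},$$

with unit capacities, weight $a_{ik}$ on $(i,k)$ and weight $b_{jk}$ on $(k',j)$. A solution of (1) gives a flow of the same weight. Some flow of maximum weight is integral [8], and it decomposes into the paths of a partial assignment.

Now let $L$ be any exact case. We regard a cell $e$ as the linear function $c\mapsto c_e$ on $L$.

A *cube* is a $2\times2\times2$ subarray. Its *rank* is the dimension of the restriction of $L$ to it. A *relation* is a formal linear combination of its eight cells that vanishes on $L$. For a cell $e$ of the cube, $\bar e$ is the opposite cell, and $e_1,e_2,e_3$ are the cells that differ from $e$ in one direction. The four sums $e+\bar e$ are the *diagonals*.

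**Lemma 1:** For each cell $e$ of a cube there is a relation

$$R_e=e_1+e_2+e_3-e-\sum_D\lambda^e_D\,D,\qquad \lambda^e_D\ge0,\quad\sum_D\lambda^e_D=1,\tag{2}$$

where $D$ runs over the diagonals. In particular, on $L$ each cell is a linear combination of the other seven.

**Proof:** The vector with value $\frac12$ on $e_1,e_2,e_3$ and zero elsewhere is feasible for (1). So the function $\frac12(e_1+e_2+e_3)$ is at most $\nu$ throughout $L$. By the separation theorem it is a convex combination of weight functions of partial assignments.

Evaluate this identity on the indicator array of a slice, which is a sum array. The assignments covering a given index have total coefficient 1 for an index of $e$, $\frac12$ for an index of $\bar e$, and 0 for any other index.

Hence every assignment that occurs lies in the cube and covers the indices of $e$. It is $\{e\}$ or a pair of opposite cells, and the pairs have total coefficient $\frac12$. This is (2). The coefficient of $e$ in (2) is at most $-1$, which gives the last statement.

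**Lemma 2:** Every cube has rank at most 6. If the rank is 6, the restriction of $L$ is one of the three chain spaces of the cube.

**Proof:** Call a relation *even* if opposite cells have equal coefficients. $R_e$ is not even. For $D=e+\bar e$, the relation $E_D=R_e+R_{\bar e}$ is even. In $E_D$:

- the diagonal $D$ has coefficient $-1-\lambda^e_D-\lambda^{\bar e}_D\le-1$;
- any other diagonal $D'$ has coefficient $1-\lambda^e_{D'}-\lambda^{\bar e}_{D'}\in[-1,1]$;
- the four coefficients have sum zero.

So $R_e$ and $E_D$ are independent, and the rank is at most 6.

Let the rank be 6. The even relations then form a space of dimension one, and the four $E_D$ are proportional. Since $D$ has a coefficient of largest absolute value in $E_D$, for each $D$, all four coefficients have the same absolute value. By the bounds above this value is 1.

Thus exactly one diagonal $D'\ne D$ has coefficient $-1$ in $E_D$, and $\lambda^e_{D'}=1$. By proportionality, the pairs $\{D,D'\}$ form a single pairing of the four diagonals. Each of the three possible pairings is given by reflection in one direction, say the third. Then $D'=e_3+\overline{e_3}$ for every $e$, and

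$$R_e=e_1+e_2-e-\overline{e_3}.$$

So the alternating sum vanishes on both faces on which the third index is fixed. These two equations define a chain space of dimension 6.

**Theorem 1:** An exact linear case has dimension at most $\Lambda$. The exact cases of dimension $\Lambda$ are $C_K$, together with $C_J$ if $n=p$ and $C_I$ if $m=p$.

**Proof:** Fix a cell $o=(i_0,j_0,k_0)$. By lemma 1, the cells that share an index with $o$ span the dual space of $L$. The $m+n+p-2$ cells that share at least two indices with $o$ are independent, because a sum array can take any values on them. Extend them to a basis by a set $\Gamma$ of cells that share exactly one index with $o$.

A cube through $o$ contains four cells of the first kind and three of the second. By lemma 2, at most two of these three are in $\Gamma$. Among the cells of the second kind containing $i_0$, $j_0$ or $k_0$, let $\rho_I$, $\rho_J$ and $\rho_K$ be the respective fractions that lie in $\Gamma$. Averaging over the cubes through $o$ gives $\rho_I+\rho_J+\rho_K\le2$. Since $m\le n\le p$,

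$$\begin{aligned}|\Gamma|&=\rho_I(n-1)(p-1)+\rho_J(m-1)(p-1)+\rho_K(m-1)(n-1)\\&\le(m+n-2)(p-1)-(2-\rho_I-\rho_J-\rho_K)(m-1)(n-1).\end{aligned}$$

Hence $\dim L\le\Lambda$.

If equality holds, every cube through $o$ has rank 6. As $o$ was arbitrary, all cubes have rank 6. By lemma 2 each cube has a *type* $I$, $J$ or $K$. The alternating sum over a face vanishes on $L$ precisely when the fixed index of that face belongs to the type.

Compare the three cubes in $\{i,i'\}\times\{j,j'\}\times\{k,k',k''\}$. Any two share a face with fixed index in $K$. So if one has type $K$, all have. Otherwise two of them have the same type, say $I$. Then the function $(i,j,l)-(i,j',l)$ is the same for $l=k,k',k''$, and the third cube has type $I$ as well.

The same argument applies in the other directions. Changing one index of a cube therefore preserves its type, and all cubes have one type.

If this type is $K$, all $2\times2$ alternating sums vanish in each slice $k$, so $L\subseteq C_K$. The other types are similar. Finally,

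$$\dim C_J=\Lambda-(p-n)(m-1),\qquad \dim C_I=\Lambda-(p-m)(n-1),$$

which gives the list. Q.E.D.

## 3. The construction of a hard array

The *conflict graph* of a set of cells joins two cells when they share an index. Its stable sets are the partial assignments within the set.

An *even subdivision* $G^*$ of a graph $G$ has an even number of new vertices on each edge, say $2\kappa$ in all. The stability numbers satisfy

$$\alpha(G^*)=\alpha(G)+\kappa.\tag{3}$$

Moreover, a stable set of $G^*$ with $\beta$ vertices yields one of $G$ with at least $\beta-\kappa$ vertices (Poljak [18]).

Let $G$ have $t\ge1$ vertices and maximum degree at most 3. Put

$$s=60t,\qquad h=100s,\qquad\gamma=2\cdot10^6,$$

and let $L$ be a linear case with $\dim L\ge\gamma t\Lambda$. No attempt is made to keep the constants small.

The construction has three parts. The reduction finds a large set $H$ of cells whose weights can be controlled. The selection finds a subset of $H$ whose conflict graph is an even subdivision of $G$. The weighting makes all other cells worthless.

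We maintain a subarray $U$, with $N$ indices in total, and a space $S$ of arrays on $U$ that are restrictions of members of $L$. The *density* is $\dim S/N^2$. For an index $x$, let $S_x$ consist of the arrays in $S$ that vanish outside the slice of $x$. To *delete* $x$ is to remove it from $U$ and to restrict $S$ accordingly. This lowers $\dim S$ by exactly $\dim S_x$.

REDUCTION:

**R1:** Split $K$ into $\lceil p/n\rceil$ blocks $K'$ of size at most $n$. Let $U=I\times J\times K'$ be a subarray on which the restriction of $L$ has the largest dimension. Let $S$ be that restriction. All directions are unmarked.

**R2:** While some index can be deleted without lowering the density, delete it.

**R3:** Mark the unmarked direction for which $\sum_x\dim S_x$, taken over its indices, is largest. Replace $S$ by the direct sum of these spaces $S_x$.

**R4:** Execute R2 and R3 once more.

**R5:** Number the indices of the unmarked direction $1,\dots,r$, and call their slices *layers*. Consider the lines along which this direction varies. For each such line, put the space of arrays in $S$ supported on it in reduced echelon form. Let $H$ be the set of all leading cells.

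For $e\in H$, write $l(e)$ for its layer and $\varphi_e$ for its basis array. Then $\varphi_e(e)=1$. The array $\varphi_e$ vanishes off its line, in all layers before $l(e)$, and on all other cells of $H$.

SELECTION:

**S1:** Repeat the following while possible. If an index lies in at least one but fewer than $hN$ cells of $H$, remove those cells. If a pair of indices lies in at least one but fewer than $h$ cells of $H$, remove those cells. From now on the selection ignores indices that lie in no cell of $H$.

**S2:** Let $X$ be a largest direction and $q=|X|$. Call the other two $Y$ and $Z$. For $x\in X$, let $Y(x)$ and $Z(x)$ be the sets of their indices that occur in a cell of $H$ with $x$. Choose the names $Y$ and $Z$ so that

$$X'=\{x\in X:\ |Y(x)|\ge|Z(x)|\}$$

has at least $q/2$ members. Give $x\in X'$ the *mass* $\mu_x=hq/|Y(x)|$.

**S3:** Call an ordered pair $(x,x')$ in $X'$ *bad* if $|Y(x)\cap Y(x')|\le s$. For $y\in Y$ put $X_y=\{x\in X':y\in Y(x)\}$. Let $W_y$ be the mass of $X_y$, and let $B_y$ be the sum of $\mu_x\mu_{x'}$ over the bad pairs in $X_y$. Choose $y^*$ to maximize $W_y^2-16B_y$, and put $W=W_{y^*}$. A *port* is a member of $X_{y^*}$ whose bad partners in $X_{y^*}$ have total mass at most $W/4$.

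**Definition.** A *junction* consists of three cells of $H$,

$$(x,y,z),\quad(x_1,y,z_1),\quad(x_2,y_2,z),$$

on seven different indices, where $x,x_1,x_2$ are ports. The first cell is the *middle cell* and $x$ is the *main port*. The other two are *side cells*, with *side ports* $x_1$ and $x_2$.

A *link* between ports $x$ and $x'$ consists of four cells of $H$,

$$(x,y_1,z_1),\quad(x'',y_1,z_2),\quad(x'',y_2,z_3),\quad(x',y_2,z_4),$$

on nine different indices.

**S4:** Obtain $G'$ by putting two new vertices on every edge of $G$. At each vertex of degree 3, call one incident edge of $G'$ *main*. Every vertex of $G'$ then meets at most one main edge and at most two other edges.

**S5:** For each vertex of $G'$, choose a junction on unused indices. Then, for each edge of $G'$, choose a link between the junctions of its ends, with its seven other indices unused. A main edge uses the two main ports. Any other edge uses a side port, not yet linked, at each end. Discard the side cells whose ports remain unlinked. Let $\Sigma$ be the set of chosen cells that remain.

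WEIGHTING:

**W1:** For $l=1,\dots,r$ in turn, let $\pi_l$ be the maximum of zero and the entries in layer $l$ of

$$\sum_{e\in\Sigma,\ l(e)<l}(1+\pi_{l(e)})\,\varphi_e .$$

**W2:** Extend the array $\sum_{e\in\Sigma}(1+\pi_{l(e)})\varphi_e$ to a member of $L$. Subtract $\pi_l$ on the slice of each layer index $l$. On the slice of each index outside $U$, subtract a constant large enough to make that slice nonpositive. Call the result $c$.

## 4. Proof of the construction

We first bound the size of $H$. Next we show that junctions and links are always available, and then we check the weights.

**Lemma 3:** After R4, $S$ is the direct sum of its subspaces supported on the single lines of R5, and its density is at least $\dim L/(108\Lambda)$. Hence R5 gives $|H|\ge2hN^2$.

**Proof:** The dimensions of the restrictions in R1 add up to at least $\dim L$. There are at most $2p/n$ blocks, $N\le3n$ and $\Lambda\ge np$. So the density after R1 is at least $\dim L/(18\Lambda)$.

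R2 keeps the density positive, so $N\ge3$. When R2 stops, every index $x$ satisfies

$$\frac{\dim S-\dim S_x}{(N-1)^2}<\frac{\dim S}{N^2}.$$

Summing over all indices gives

$$\sum_x\dim S_x>\Big(2-\frac1N\Big)\dim S\ge\frac53\dim S.\tag{4}$$

The first execution of R3 therefore keeps at least half of the dimension. Afterwards $S$ is the direct sum of the $S_x$ of the marked direction, and deletions preserve this property.

At the second execution, the marked direction contributes exactly $\dim S$ to the left side of (4). One of the other two contributes at least $\frac13\dim S$. This proves the density bound.

Replacing all entries outside one slice of the first marked direction by zero maps $S$ into itself. It therefore maps each $S_y$ of the second marked direction into itself. So each $S_y$ is spanned by arrays supported on single lines.

Finally, $|H|=\dim S\ge\gamma tN^2/108\ge12000\,tN^2=2hN^2$.

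The next three lemmas use only that $H$ has at least $2hN^2$ cells on at most $N$ indices. Step S1 is the usual cleaning of a triple system, as in [15]. Step S3 is a weighted form of dependent random choice [9].

**Lemma 4:** $H$ is nonempty after S1, and each direction retains at least $h$ indices. Moreover $\mu_x\le\sqrt{hq}\le q$ for all $x\in X'$, $W\ge hq/4$, and the ports have total mass at least $3hq/16$.

**Proof:** Each index and each pair causes a removal at most once. So S1 removes fewer than $hN^2+hN^2/2$ cells, and some cell remains. Each of its three pairs lies in at least $h$ cells. Hence every direction has at least $h$ indices, and $h\le q$.

For $x\in X'$ we have $|Y(x)|^2\ge|Y(x)||Z(x)|\ge hN\ge hq$, which gives the bound on $\mu_x$.

Next, $\sum_yW_y=hq|X'|\ge hq^2/2$. Since $|Y|\le q$, Cauchy's inequality gives $\sum_yW_y^2\ge h^2q^3/4$. A bad pair lies in at most $s$ of the sets $X_y$, so

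$$\sum_yB_y\le q^2\cdot hq\cdot s=h^2q^3/100.$$

It follows that

$$W^2-16B_{y^*}\ge\Big(\frac14-\frac{16}{100}\Big)h^2q^2\ge\frac{h^2q^2}{16}.$$

Thus $W\ge hq/4$ and $B_{y^*}\le W^2/16$. Each member $x$ of $X_{y^*}$ that is not a port contributes more than $\mu_xW/4$ to $B_{y^*}$. These members therefore have mass at most $W/4$, and the ports have mass at least $3W/4$.

**Lemma 5:** If at most $s-7$ indices are in use, there is a junction on unused indices.

**Proof:** For each port $x$, take exactly $hq$ cells of $H$ containing $x$, and give each of them mass $1/|Y(x)|$. Their total mass is that of the ports, at least $3hq/16$.

The cells taken that contain a given port $x$ and a given second index have mass at most 1, because $|Z(x)|\le|Y(x)|$. So the cells containing a given index of $Y\cup Z$ have mass at most $q$. The same holds for an index of $X$, since $\mu_x\le q$.

Drop the cells that contain a used index. The mass left is at least $3hq/16-sq>4q$.

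Call an index of $Y\cup Z$ *poor* if it occurs with at most two ports in the cells left. The cells with a poor index have mass at most $4q$. So some cell $(x,y,z)$ is left in which neither $y$ nor $z$ is poor.

Choose an unused port $x_1\ne x$ occurring with $y$, and an unused port $x_2\ne x,x_1$ occurring with $z$. The pairs $(x_1,y)$ and $(x_2,z)$ each lie in at least $h>s$ cells of $H$. So they can be completed by new indices $z_1$ and $y_2$.

**Lemma 6:** If at most $s-7$ indices are in use, then any two used ports are joined by a link whose seven other indices are unused.

**Proof:** Let the ports be $x$ and $x'$. The members of $X_{y^*}$ that form a bad pair with neither have mass at least $W/2\ge hq/8$. Their number is at least $\sqrt{hq}/8\ge h/8>s$. Choose an unused one as $x''$.

The sets $Y(x)\cap Y(x'')$ and $Y(x')\cap Y(x'')$ each have more than $s$ members. Choose distinct unused indices $y_1$ and $y_2$ in them. Each of the four resulting pairs lies in at least $h$ cells, so $z_1,\dots,z_4$ can be chosen distinct and unused.

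**Lemma 7:** The array $c$ belongs to $L$. It equals 1 on $\Sigma$ and is nonpositive elsewhere.

**Proof:** W2 subtracts a sum array from a member of $L$, so $c\in L$. The cells outside $U$ are nonpositive by construction.

For $e\in\Sigma$ only $\varphi_e$ contributes, and $c_e=1+\pi_{l(e)}-\pi_{l(e)}=1$.

Let $f\notin\Sigma$ be a cell of $U$ in layer $l$. If $e\in\Sigma$ and $\varphi_e(f)\ne0$, then $e$ lies on the line of $f$ and $l(e)<l$. So $c_f\le0$ by the choice of $\pi_l$.

**Theorem 2:** Let $L$ be a linear case with $\dim L\ge\gamma t\Lambda$, and let $G$ be a graph with $t$ vertices and maximum degree at most 3. There are a set $\Sigma$ of cells and an array $c\in L$ such that:

1. the conflict graph of $\Sigma$ is an even subdivision of $G$, with $2\kappa\le30t$ new vertices;
2. the cells of $\Sigma$ are linearly independent as functions on $L$;
3. $c=1$ on $\Sigma$ and $c\le0$ elsewhere.

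In particular $\nu(c)=\alpha(G)+\kappa$. Given $G$ and a rational basis of $L$, one can compute $\Sigma$ and $c$ in polynomial time.

**Proof:** $G'$ has at most $4t$ vertices and $9t/2$ edges. Each takes seven new indices, which makes fewer than $s$ in all. So S5 can be completed, by lemmas 5 and 6.

Two cells of $\Sigma$ share an index only as displayed in the definition, or at a port where a link meets a junction. The middle cells represent the vertices of $G'$. A main edge becomes a path with four inner vertices, and any other edge a path with six. So each of the at most $3t/2$ edges of $G$ receives an even number of new vertices, at most 20. This is statement 1.

The arrays $\varphi_e$ give statement 2, and lemma 7 is statement 3. The value of $\nu(c)$ follows from (3).

As to efficiency, the reduction consists of polynomially many rank computations and three rounds of Gaussian elimination. Junctions and links can be found by exhaustive search. Let the entries of the $\varphi_e$ have common denominator $Q$ and absolute value at most $F$. By induction $Q^{l-1}\pi_l$ is an integer and $1+\pi_l\le(1+F)^{l-1}$. All numbers therefore have polynomial length. Q.E.D.

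## 5. Complete assignments and more indices

In the usual axial assignment problem the array is cubic and every index must be covered. Negative entries can then no longer be avoided, so we want exact zeros outside $\Sigma$. They can be had on a subarray, at the cost of a logarithmic factor. Sum arrays are not needed for this.

**Theorem 3:** Let $L$ be any linear space of arrays with $\dim L\ge\gamma t\Lambda(1+\ln n)$, and let $G$ be as in theorem 2. Some member of $L$ has an $s\times s\times s$ subarray of zeros and ones whose best complete assignment has weight $\alpha(G)+\kappa$. Given a rational basis of $L$, the member, the subarray and $\kappa$ can be computed in polynomial time.

**Proof:** Execute R1 to R4. By lemma 3, $\dim S\ge2hN^2(1+\ln n)$.

Delete the $r\le n$ layers one at a time, always taking a layer $l$ with least $\dim S_l$. Let $d_\rho$ be this least dimension when $\rho$ layers remain. The sum of the $d_\rho$ is the original $\dim S$, and $\sum_{\rho\le r}1/\rho\le1+\ln n$. So $\rho d_\rho\ge2hN^2$ for some $\rho$. Stop at that stage.

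The current $S$ is still a direct sum of spaces on single lines, and a line meets a layer in one cell. Hence each $S_l$ is spanned by indicator arrays of single cells. Let $H$ be the set of all these cells, so that $|H|\ge\rho d_\rho\ge2hN^2$.

The selection gives $\Sigma\subseteq H$, and the indicator array of $\Sigma$ lies in $S$. By lemma 4 the indices of $\Sigma$ can be supplemented to $s$ in each direction within the current subarray. Every partial assignment on these indices extends to a complete one, and (3) finishes the proof. Q.E.D.

Theorem 2 also extends to $d\ge4$ directions of size $n$. The hypothesis becomes $\dim L\ge\gamma_dt\,n^{d-1}$, with $\gamma_d$ depending only on $d$. Two modifications are needed.

In the reduction, use the density $\dim S/N^{d-1}$. Since $\dim S\le N^d$, the number $N$ is at least the density, so a large $\gamma_d$ keeps $N\ge d^2$. Then (4) becomes

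$$\sum_x\dim S_x>N\big(1-(1-1/N)^{d-1}\big)\dim S\ge\big(d-\tfrac32\big)\dim S.$$

So R2 and R3 can be executed $d-1$ times, each time keeping a fraction at least $1/(2d)$ of the density. R5 then gives $|H|\ge2hN^{d-1}$.

Before the selection, number the indices of each direction by distinct residues modulo $N$. Classify the cells $(x_1,\dots,x_d)$ of $H$ by the differences $x_4-x_3,\dots,x_d-x_3$. Some class has at least $2hN^2$ cells. Two of its cells conflict exactly when they conflict in the first three directions, so the selection applies to this class.

## 6. Computational consequences

We first show that the number of vertices in theorem 2 has the right order, as far as running times are concerned.

**Theorem 4:** For $1\le t\le m$ there is a linear case of dimension at least $tnp\ge t\Lambda/2$ in which $\nu$ can be computed with $2^{O(t)}p^{O(1)}$ operations.

**Proof:** Fix $T\subseteq I$ with $|T|=t$. Take the arrays that are arbitrary for $i\in T$ and have the form $u_i+v_j+w_k$ for $i\notin T$. Call the cells with $i\in T$ special and the others ordinary. Sort $I\setminus T$, $J$ and $K$ by decreasing $u$, $v$ and $w$.

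Suppose an optimal assignment has $g$ ordinary cells. We may assume that they use the first $g$ indices of $I\setminus T$, and the first $g$ indices of $J$ and of $K$ left free by the special cells.

Then there are $a,b\le t$ with the following property. Of the set $J_0$ of the first $g+a$ indices of $J$, special cells use exactly $a$ and ordinary cells use the rest. The same holds for the set $K_0$ of the first $g+b$ indices of $K$, with $b$ in place of $a$. Conversely, any disjoint special cells with these two counts can be completed in this way.

Enumerate $g$, $a$ and $b$. Up to a known constant, the weight of the assignment is the sum over its special cells of

$$c_{ijk}-v_j\,[j\in J_0]-w_k\,[k\in K_0].$$

We maximize this sum by colour coding. By [2] one can construct, in time $2^{O(t)}p^{O(1)}$, a family of maps $J\cup K\to\{1,\dots,2t\}$ such that every set of at most $2t$ indices is coloured injectively by one of them.

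For each map, treat the members of $T$ in turn. Give each either no cell or a cell with two distinct unused colours. Keep the best value for each set of used colours and each pair of counts in $J_0$ and $K_0$. There are at most $4^t(t+1)^2$ states per step. Q.E.D.

For the lower bounds we use three known facts.

- Stable set in graphs of maximum degree 3 is NP-hard [10]. It has no polynomial approximation scheme unless P = NP [1].
- Under the exponential time hypothesis it cannot be solved in time $2^{o(t)}$ on such graphs with $t$ vertices [12][13].
- There are graphs of bounded degree with $t$ vertices whose stable set polytopes are not projections of polyhedra with fewer than $2^{\Omega(t/\log t)}$ inequalities [11].

A *formulation* of a case $L$ is a linear program, in any number of variables, whose optimum is $\nu(c)$ for all $c\in L$. Its constraints must be independent of $c$, and its objective must depend linearly on $c$. A sequence of spaces $L_n$ is *constructible* if a rational basis of $L_n$ can be computed in time polynomial in $n$.

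**Theorem 5:** For each $n$ let $L_n$ be a linear case of $n\times n\times n$ arrays, and put $t_n=\dim L_n/n^2$.

(a) Suppose the sequence is constructible and $t_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then computing $\nu$ on these cases is NP-hard, and there is no polynomial approximation scheme unless P = NP.

(b) Suppose the sequence is constructible and $t_n/\log n\to\infty$. Under the exponential time hypothesis there is no polynomial algorithm. If also $t_{n+1}=O(t_n)$, there is no algorithm with time $2^{o(t_n)}$ times a polynomial in the input length.

(c) With no further assumption, every formulation of $L_n$ has $2^{\Omega(t_n/\log t_n)}$ inequalities once $t_n$ exceeds an absolute constant. Formulations of polynomial size thus require $\dim L_n=O(n^2\log n\log\log n)$.

**Proof:** Here $\Lambda<2n^2$. For (a) and (b), given $G$ with $t$ vertices, take the least $n$ with $t_n\ge2\gamma t$ and apply theorem 2.

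In (a), $n$ is polynomial in $t$, so this is a polynomial reduction. Since $\alpha(G)\ge t/4$, we have $\kappa\le60\,\alpha(G)$. An assignment of weight at least $(1-\eta)\nu(c)$ therefore yields a stable set of $G$ of size at least $(1-61\eta)\alpha(G)$.

In (b), $n$ tends to infinity with $t$, because $t_n\le n$. From $t_{n-1}<2\gamma t$ we get $\log n=o(t)$, and under the additional condition also $t_n=O(t)$. Either algorithm would then compute $\alpha(G)$ in time $2^{o(t)}$.

For (c), let $P$ be the convex hull, in the dual space of $L_n$, of the weight functions of all partial assignments. The feasible region of a formulation maps linearly onto a polyhedron with support function $\nu$. That polyhedron is $P$.

Take $\Sigma$ and $c$ from theorem 2, for a graph $G$ with at most $t_n/(2\gamma)$ vertices. The array $c-1$ lies in $L_n$, vanishes on $\Sigma$ and is negative elsewhere. By statement 2 of that theorem, the face of $P$ that it exposes is linearly isomorphic to the stable set polytope of the subdivision $G^*$.

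Pair off consecutive new vertices on each edge of $G$, and require one vertex from each pair. This defines a face that projects onto the stable set polytope of $G$.

A graph of bounded degree is reduced to maximum degree 3 in a similar way. Replace each vertex of degree $\Delta\ge1$ by a path with $2\Delta-1$ vertices, and attach its edges to the odd-numbered vertices, one to each. The face on which every edge of these paths has one chosen end projects onto the original stable set polytope. The number of vertices grows by a constant factor.

Passing to faces and projections needs no additional inequalities, so [11] gives the bound. Q.E.D.

Theorem 4 with $t=\lceil\log_2n\rceil$ gives constructible, polynomially solvable cases of dimension at least $n^2\log_2n$. So the threshold in (b) is sharp.

With theorem 3 in place of theorem 2, the reduction in (a) also applies to any constructible spaces of dimension at least $n^{2+\varepsilon}$. It shows that the complete assignment problem is NP-hard on the cubic zero-one subarrays of their members. We make no claim for complete assignments when passing to subarrays is not allowed.
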